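# Muon Is Optimal Under Matrix Moment Bounds, but Heavy Tails Cost More for Matrices Than for Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every coordinate of the gradient noise has a bounded $p$th moment, $p\in(1,2]$, SignSGD finds an $\epsilon$-stationary point with $O(\epsilon^{-\frac{3p-2}{p-1}})$ samples in any dimension. We ask whether Muon does the same under the direct matrix analogue $\mathbb E(NN^\top)^{p/2}\preceq V^p$, which is the usual covariance bound at $p=2$. For $p<2$ it does not, and neither does any other algorithm. We determine the minimax rate for every $V$ and every sample budget, up to universal constants, for sufficiently wide matrices. Unmodified Muon with batch size one attains it. The dimension-free complexity is $\Theta(\epsilon^{-\frac{2p}{p-1}})$. For a fixed $V$ and small $\epsilon$ the vector exponent returns, but the noise level is a product of two Schatten (quasi-)norms, of orders $p$ and $p^2/(3p-2)$, instead of the nuclear norm. We also show that the best constant in the nuclear-norm martingale inequality behind the analysis of Muon is $2$.

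**Keywords:** Heavy-tailed noise, Muon, minimax complexity, matrix moments, martingale inequalities

## 1 Introduction

Muon (Jordan et al., 2024) replaces the coordinate-wise sign by the matrix sign, and much of its theory follows the same dictionary. Absolute values become matrix moduli $|N|=(NN^\top)^{1/2}$, the $\ell_1$-norm becomes the nuclear norm, and coordinate-wise inequalities become Loewner inequalities. With finite variance the dictionary is exact. The conditions $\mathbb E n_i^2\le\sigma_i^2$ and $\mathbb E|N|^2\preceq V^2$ give the same rate, with $\operatorname{tr}V$ in place of $\sum_i\sigma_i$ (Tao et al., 2026).

Yu et al. (2026) proved dimension-free guarantees for both optimizers under heavy tails. For SignSGD, their basic condition is $\mathbb E|n_i|^p\le\sigma_i^p$. For Muon, they bound the $p$th moment of a weighted Frobenius norm, a condition that follows from $\mathbb E|N|^2\preceq V^2$ when $p=2$. The translation of their vector condition is left unexamined, which leads to our question:

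> **Under $\mathbb E|N|^p\preceq V^p$, is matrix optimization as easy as vector optimization? If not, what is its complexity, and does Muon attain it?**

For $p<2$ the dictionary fails. Let $\Delta$ be the initial gap, $L$ the smoothness constant, $m$ the number of rows, and $\sigma$ a bound on $\sum_i\sigma_i$ or $\operatorname{tr}V$. The sample complexities are as follows.

| Noise | Complexity | Source |
|---|---|---|
| Vector, any dimension | $O\big(\frac{\Delta L}{\epsilon^2}(\frac\sigma\epsilon)^{\frac p{p-1}}\big)$ | Yu et al. (2026) |
| Matrix, any dimension | $\Theta\big(\frac{\Delta L}{\epsilon^2}(\frac\sigma\epsilon)^{\frac 2{p-1}}\big)$ | Corollary 1 |
| Matrix, $m$ rows | $\Theta\big(\frac{\Delta L}{\epsilon^2}\min\{(\frac\sigma\epsilon)^{\frac 2{p-1}},\,m^{1-\frac p2}(\frac\sigma\epsilon)^{\frac p{p-1}}\}\big)$ | Corollary 1 |

At $p=3/2$, for example, $\epsilon^{-5}$ becomes $\epsilon^{-6}$. This paper makes three contributions.

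- We characterize the minimax rate for every noise matrix $V$ through a fractional matching problem on its eigenvalues. Muon attains this rate, and the lower bound covers all randomized stochastic-gradient algorithms.
- We evaluate the matching problem. This gives the new exponent, the exact dependence on $m$, and a closed formula for the noise level at high accuracy.
- We prove two sharp matrix inequalities. They also give a dimension-free guarantee at batch size one when smoothness and noise grow with the gradient.

## 2 Related Work

**Heavy-tailed noise.** In Euclidean geometry the optimal complexity is $\epsilon^{-\frac{3p-2}{p-1}}$. It is attained by clipping (Zhang et al., 2020) and by normalization (Liu and Zhou, 2025). The lower bounds use the chain function of Carmon et al. (2020) and the random masking of Arjevani et al. (2023), as does ours.

**Matrix sign optimizers.** Hübler et al. (2026) and Zhang and Lin (2026) assume the scalar bound $\mathbb E\|N\|_*^p\le\sigma^p$. They show that the optimal complexity is $\min\{m,n\}$ times the Euclidean one. We borrow from Hübler et al. the device of embedding many chains in one matrix. The covariance bound $\mathbb E NN^\top\preceq V^2$ appears in An et al. (2025). Under it, Tao et al. (2026) prove an upper bound for Muon and a matching lower bound for that algorithm, valid in fixed dimension. Our Theorem 1 recovers their upper bound at $p=2$.

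**Martingale inequalities.** Yu et al. (2026) bound the nuclear norm of a martingale by $2\sqrt2$ times its square function. An inequality of this form also follows from the noncommutative $H^1$–BMO duality of Pisier and Xu (1997). For scalar martingales the best constant is $2$ (Osękowski, 2005). We refine the duality argument to obtain $2$ in every dimension.

## 3 Muon Under Matrix Moment Bounds

This section states the results. Appendix A proves the upper bounds and Appendix B proves the lower bound.

### 3.1 Notations and Assumptions

We minimize a differentiable $f:\mathbb R^{m\times n}\to\mathbb R$. The operator, nuclear and Schatten (quasi-)norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_{S_r}$. If $X=U\Sigma W^\top$ is a compact SVD, then $\operatorname{msign}(X)=UW^\top$. We fix $p\in(1,2]$, use $0^0=1$, and write
$$q=\frac p{p-1},\qquad\theta=\frac1p-\frac12,\qquad\gamma=\frac{(p-1)(2-p)}{2p},\qquad\nu=\frac{p^2}{3p-2}.$$
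Note that $1/q-\gamma=(p-1)/2$.

**Assumption 1 (Initial gap).** $f(X_1)-\inf f\le\Delta$, where $\Delta>0$.

**Assumption 2 (Smoothness).** There are $L>0$ and $L_1\ge0$ such that, whenever $L_1\|X'-X\|_{\rm op}\le1$,
$$\|\nabla f(X')-\nabla f(X)\|_*\le(L+L_1\|\nabla f(X)\|_*)\|X'-X\|_{\rm op}.$$

**Assumption 3 (Unbiasedness).** A query at $X_t$ returns $G_t=\nabla f(X_t)+N_t$ with $\mathbb E[N_t\mid\mathcal F_{t-1}]=0$.

**Assumption 4 (Matrix moment).** There are $V\succeq0$, with eigenvalues $v_1,\dots,v_m$, and $\sigma_1\ge0$ such that
$$\mathbb E\big[|N_t|^p\mid\mathcal F_{t-1}\big]\preceq V^p+\sigma_1^p|\nabla f(X_t)|^p.$$

Assumption 2 is Assumption 2d of Yu et al. (2026). For diagonal matrices, Assumption 4 is their coordinate-wise Assumption 4a with a common $\sigma_1$. **Except in Theorem 3, we take $L_1=\sigma_1=0$.**

The complexity is governed by the following quantity, which Section 4 explains.

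**Definition 1.** For an integer $k\ge1$, a *$k$-plan* is a pair $(\rho,\tau)$ of nonnegative $m\times m$ arrays such that, for all $i$ and $c$,
$$\sum_c\rho_{ic}\le\frac1k,\qquad\sum_i\rho_{ic}\le1,\qquad\sum_i\rho_{ic}\tau_{ic}^p\le v_c^p.\tag{1}$$
Set
$$h_i=v_i^{p/2}\Big(\sum_c\rho_{ic}\tau_{ic}^{2-p}\Big)^{1/2},\qquad\mathcal R_k(V)=\max_{k\text{-plans}}\sum_ih_i,$$
$$\mathcal E_T(V)=\min_{k\ge1}\Big\{\sqrt{k\Delta L/T}+\mathcal R_k(V)\Big\}.$$

In the variables $\rho_{ic}$ and $\rho_{ic}\tau_{ic}^p$, the first problem maximizes a continuous concave function over a polytope. Its value is nonincreasing in $k$.

### 3.2 Convergence Theory for Muon

Starting from $B_0=0$, Muon performs
$$B_t=\beta B_{t-1}+G_t,\qquad X_{t+1}=X_t-\eta\operatorname{msign}(B_t).$$

**Theorem 1.** Under Assumptions 1–4, for any integers $k,T\ge1$, Muon with $\beta=1-1/k$ and $\eta=\sqrt{\Delta/(2kLT)}$ satisfies
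$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|_*\le6\sqrt{\frac{k\Delta L}T}+7\mathcal R_k(V).$$
For the best $k$, this is at most $7\mathcal E_T(V)$.

Muon uses $V$ only through the integer $k$. The next theorem shows that full knowledge of $V$ would not help.

**Theorem 2.** There is a universal constant $C$ with the following property. Fix any $p,V,\Delta,L,T$, and let
$$n\ge Cm\big(1+\Delta L/\mathcal E_T(V)^2\big)\log(2T).$$
For every randomized algorithm that makes $T$ stochastic-gradient queries and outputs $\widehat X$, some instance satisfying Assumptions 1–4 has
$$\mathbb E\|\nabla f(\widehat X)\|_*\ge\frac1{4500}\min\big\{\sqrt{\Delta L},\ \mathcal E_T(V)\big\}.$$

The initial point already satisfies $\|\nabla f(X_1)\|_*\le\sqrt{2\Delta L}$. The two theorems therefore determine the minimax rate up to constants that do not even depend on $p$. We next make the rate explicit.

**Lemma 1.** Define
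$$\kappa_p(V)=\|V\|_{S_p}^{1-p/2}\,\|V\|_{S_\nu}^{p/2}.$$

1. $k^{-1/q}\operatorname{tr}V\le\mathcal R_k(V)\le k^{-1/q}\min\{k,m\}^\gamma\operatorname{tr}V$.
2. $\mathcal R_k(V)\le k^{-1/q}\kappa_p(V)$, with equality when $k\ge m$.
3. For all $k,m$ and $\sigma>0$, some $V$ with $\operatorname{tr}V=\sigma$ attains at least half of the upper bound in part 1.

**Corollary 1.** Let $\epsilon<\sqrt{\Delta L}/4500$. Let $T_\epsilon(V)$ be the least budget that guarantees $\mathbb E\|\nabla f(\widehat X)\|_*\le\epsilon$ for all $n$. Below, the implied constants depend only on $p$.

1. If $\epsilon<m^{-1/q}\kappa_p(V)/4500$, then
$$T_\epsilon(V)=\Theta\Big(\Delta L\,\kappa_p(V)^{\frac p{p-1}}\epsilon^{-\frac{3p-2}{p-1}}\Big).$$
2. If $\epsilon\le\sigma$, then over $m\times m$ matrices $V$,
$$\sup_{\operatorname{tr}V\le\sigma}T_\epsilon(V)=\Theta\Big(\frac{\Delta L}{\epsilon^2}\min\Big\{\Big(\frac\sigma\epsilon\Big)^{\frac2{p-1}},\ m^{1-\frac p2}\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}\Big\}\Big).$$

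**Remark 1.** For a flat spectrum, $\kappa_p(V)=\operatorname{tr}V$ and there is no penalty. For $1<p<2$ we have $\nu<1$, so small eigenvalues weigh more than they do in the trace. The Zipf spectrum $v_i=1/i$ has $\operatorname{tr}V\asymp\log m$ but $\kappa_p(V)\asymp m^\gamma$. It is therefore a worst case up to logarithms.

**Remark 2.** Taking traces in Assumption 4 gives $\mathbb E\|N\|_{S_p}^p\le\|V\|_{S_p}^p$. The Schatten-$p$ analysis of Hübler et al. (2026) then gives the coefficient $m\|V\|_{S_p}^q$. Our coefficient $\kappa_p(V)^q$ is never larger, and on the Zipf spectrum with $p<2$ it is smaller by order $m^{p/2}$. Theorem 2 does not contradict the Muon theorem of Yu et al. (2026), which assumes a different noise condition.

### 3.3 Gradient-Dependent Smoothness and Noise

Yu et al. (2026) and Zhang and Lin (2026) handle gradient-dependent noise with a batch size that grows with its strength. Under Assumption 4, a single sample per step suffices.

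**Theorem 3.** Let Assumptions 1–4 hold with any $L_1,\sigma_1\ge0$. Suppose $\beta=1-1/k$, $k^{(p-1)/2}\ge40\sigma_1$ and $10k\eta L_1\le1$. Then Muon satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|_*\le\frac{2\Delta}{\eta T}+5k\eta L+\frac{4k\|\nabla f(X_1)\|_*}T+\frac{20\operatorname{tr}V}{k^{(p-1)/2}}.$$

Taking $k\asymp T^{1/p}$ and $\eta\asymp(kT)^{-1/2}$ gives the optimal dimension-free rate $T^{-\frac{p-1}{2p}}$ for large $T$. We do not claim that the dependence on $L_1$ or $\sigma_1$ is optimal.

## 4 How Noncommutativity Slows Averaging

### 4.1 A Large Row Can Carry a Small One

An isolated noise entry of size $\delta\ll1$ contributes $\delta^p$ to the moment bound. Now place an entry of size one in the same column. For independent random signs $\varsigma,\varsigma'$ and a uniform $i\in[k]$, let
$$N=b\,e_i^\top,\qquad b=\varsigma e_0+\varsigma'\delta e_i.$$
Then $|N|^p=\|b\|_2^{p-2}bb^\top\preceq bb^\top$, so the small entry contributes only $\delta^2$. With $\delta=k^{-(p-1)/2}$, Assumption 4 holds for $V=\operatorname{diag}(1,1/k,\dots,1/k)$, whose trace is $2$.

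Among $k$ samples, a constant fraction of the small rows is hit exactly once in expectation. The average noise therefore has expected nuclear norm $\Omega(k^{-(p-1)/2})$. The vector theory would predict $O(k^{-(p-1)/p})$.

A $k$-plan describes this mechanism in general. Row $i$ is paired with a *carrier* row $c$ with probability $\rho_{ic}$, and the carrier has amplitude $\tau_{ic}$. The three constraints in (1) say that row $i$ is rarely active, that a carrier serves one row at a time, and that each carrier respects its own moment bound.

### 4.2 Two Sharp Matrix Inequalities

The following lemmas show that no other mechanism is worse.

**Lemma 2 (Concentration in nuclear norm).** Every integrable matrix martingale difference sequence satisfies
$$\mathbb E\Big\|\sum_{t=1}^kN_t\Big\|_*\le2\,\mathbb E\operatorname{tr}\Big(\sum_{t=1}^kN_tN_t^\top\Big)^{1/2}.$$
The constant $2$ is best possible.

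**Lemma 3 (Square function from $p$th moments).** If $A_1,\dots,A_k\succeq0$ are random matrices with $\mathbb E\sum_tA_t^p\preceq kV^p$, then
$$\mathbb E\operatorname{tr}\Big(\sum_tA_t^2\Big)^{1/2}\le k\,\mathcal R_k(V).$$

The vector analysis uses $\|\cdot\|_2\le\|\cdot\|_p$ at this point. To see what replaces it, apply Lemmas 1 and 3 to deterministic matrices, with $V^p=\frac1k\sum_tA_t^p$:
$$\operatorname{tr}\Big(\sum_{t=1}^kA_t^2\Big)^{1/2}\le\min\{k,m\}^\gamma\operatorname{tr}\Big(\sum_{t=1}^kA_t^p\Big)^{1/p}.\tag{2}$$
For commuting matrices the factor $\min\{k,m\}^\gamma$ is unnecessary. It accounts for the whole gap between the two exponents.

## 5 Conclusion

Under a Loewner bound on the $p$th noise moment, Muon is minimax optimal for every noise spectrum. For $p<2$, its optimal dimension-free rate is polynomially slower than that of SignSGD, because large rows can carry the noise of small ones. The lower bound uses wide matrices and a gradient-only oracle. We leave open the complexity at a fixed width, and whether carrier effects are significant in neural network training.

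## Appendix A: Analysis for Muon

All statements are invariant under an orthogonal change of the row basis. In both appendices we therefore take $V=\operatorname{diag}(v_1,\dots,v_m)$.

### A.1 Matrix Calculus

We use four standard facts (Bhatia, 1997). Here $0<a\le1$.

- **(F1)** On positive matrices, $X^a$ is operator monotone and operator concave, and $X^{-a}$ is operator decreasing.
- **(F2)** $\operatorname{tr}(A+B)^a\le\operatorname{tr}A^a+\operatorname{tr}B^a$ for $A,B\succeq0$.
- **(F3)** $\|AB\|_*\le\sum_js_j(A)s_j(B)$, with singular values in decreasing order.
- **(F4)** A nonnegative matrix whose row and column sums are at most one is a convex combination of indicator matrices of partial matchings.

### A.2 Technical Lemmas

**Proof of Lemma 1.** Given a plan, put $z_i=\sum_c\rho_{ic}\tau_{ic}$ and $y_i=\sum_c\rho_{ic}\tau_{ic}^p$. Hölder's inequality and (1) give $\sum_i\rho_{ic}\tau_{ic}\le v_c$. Hence
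$$\sum_iz_i\le\operatorname{tr}V,\qquad\sum_iy_i\le\operatorname{tr}V^p.\tag{3}$$
Since $\sum_c\rho_{ic}\le1/k$, Hölder's inequality in $c$ gives
$$h_i\le k^{-(p-1)/2}v_i^{p/2}z_i^{1-p/2},\qquad h_i\le k^{-1/q}v_i^{p/2}y_i^\theta.\tag{4}$$
Sum over $i$ and apply Hölder's inequality again, noting that $\nu(1-\theta)=p/2$. This yields
$$\mathcal R_k(V)\le k^{-(p-1)/2}\operatorname{tr}V,\qquad\mathcal R_k(V)\le k^{-1/q}(\operatorname{tr}V^\nu)^{1-\theta}(\operatorname{tr}V^p)^\theta=k^{-1/q}\kappa_p(V).$$
Moreover, $\kappa_p(V)\le m^{(1/\nu-1)p/2}\operatorname{tr}V=m^\gamma\operatorname{tr}V$. This proves the upper bounds.

For the lower bounds, assume $V\ne0$ and use the following plans. Unlisted entries are zero.

1. Take $\rho_{ii}=1/k$ and $\tau_{ii}=k^{1/p}v_i$. Then $h_i=k^{-1/q}v_i$.
2. Take $\rho_{ic}=v_c^p/(k\operatorname{tr}V^p)$ and $\tau_{ic}^p=kv_i^\nu\operatorname{tr}V^p/\operatorname{tr}V^\nu$. This is feasible for $k\ge m$ and has value $k^{-1/q}\kappa_p(V)$.
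3. Let $r=\min\{k,m\}$ and $V=\frac\sigma2\big(e_1e_1^\top+\frac1r\sum_{i\le r}e_ie_i^\top\big)$. For $i\le r$, take $\rho_{i1}=1/k$ and $\tau_{i1}=\frac\sigma2(k/r)^{1/p}$. The value is at least $\frac\sigma2r^{1-p/2}k^{-1/2}(k/r)^\theta=\frac\sigma2k^{-1/q}r^\gamma$. ∎

**Proof of Lemma 2.** Let $W=\operatorname{msign}(\sum_tN_t)$, $W_t=\mathbb E[W\mid\mathcal F_t]$ and $D_t=W_t-W_{t-1}$. Then $\|W_t\|_{\rm op}\le1$ and
$$\mathbb E\Big\|\sum_tN_t\Big\|_*=\sum_t\mathbb E\langle N_t,D_t\rangle.$$
For $\delta>0$, define
$$S_t=\Big(\delta I+\sum_{s\le t}N_sN_s^\top\Big)^{1/2},\qquad P_t=S_t+S_{t-1},\qquad Q_t=S_t-S_{t-1}.$$
By (F1), $Q_t\succeq0$. The identity $N_tN_t^\top=\frac12(P_tQ_t+Q_tP_t)$ gives $\operatorname{tr}(P_t^{-1}N_tN_t^\top)=\operatorname{tr}Q_t$. Young's inequality with weight $P_t=2S_{t-1}+Q_t$ therefore yields
$$\langle N_t,D_t\rangle\le\operatorname{tr}Q_t+\tfrac12\operatorname{tr}(S_{t-1}D_tD_t^\top)+\tfrac14\operatorname{tr}(Q_tD_tD_t^\top).$$
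In the second term, use
$$\mathbb E[D_tD_t^\top\mid\mathcal F_{t-1}]=\mathbb E[W_tW_t^\top\mid\mathcal F_{t-1}]-W_{t-1}W_{t-1}^\top.$$
In the third, use $D_tD_t^\top\preceq2W_tW_t^\top+2I$. Together these give
$$\mathbb E\langle N_t,D_t\rangle\le\mathbb E[\phi_t-\phi_{t-1}],\qquad\phi_t:=\tfrac32\operatorname{tr}S_t+\tfrac12\operatorname{tr}(S_tW_tW_t^\top).$$
Since $0\le\phi_t\le2\operatorname{tr}S_t$, summing and letting $\delta\downarrow0$ proves the inequality.

For sharpness, take scalars $N_t=\xi_t-a$ with independent $\xi_t\sim\mathrm{Bernoulli}(a)$ and $ka\le1$. The left side equals $2ka(1-a)^k$, and the expected square function is at most $ka+a\sqrt k$. Let $a\downarrow0$ and then $k\to\infty$. ∎

**Proof of Lemma 3.** Let $(\mu_j,u_j)_{j\le m}$ be orthonormal eigenpairs of $M=\sum_tA_t^p$. Pool orthonormal eigenpairs of all the $A_t$ into one list $(\lambda_j,w_j)_{j\le km}$. Order both lists by decreasing eigenvalue. Applying (F3) to
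$$[A_1,\dots,A_k]=[A_1^{p/2},\dots,A_k^{p/2}]\operatorname{diag}(A_1^{1-p/2},\dots,A_k^{1-p/2})$$
gives
$$\operatorname{tr}\Big(\sum_tA_t^2\Big)^{1/2}\le\sum_{j\le m}\mu_j^{1/2}\lambda_j^{1-p/2}.\tag{5}$$

We build a plan from the eigenvectors. For $j\le m$, set $\pi_{jic}=u_{j,i}^2w_{j,c}^2$, so that $\sum_{i,c}\pi_{jic}=1$. Define
$$\rho_{ic}=\frac1k\mathbb E\sum_{j\le m}\pi_{jic},\qquad\rho_{ic}\tau_{ic}^p=\frac1k\mathbb E\sum_{j\le m}\pi_{jic}\lambda_j^p,$$
with $\tau_{ic}=0$ if $\rho_{ic}=0$. The three constraints in (1) follow from
$$\sum_{j\le m}u_{j,i}^2=1,\qquad\sum_{j\le km}w_{j,c}^2=k,\qquad\mathbb E\sum_{j\le km}w_{j,c}^2\lambda_j^p=\mathbb EM_{cc}\le kv_c^p.$$
Since $2-p\le p$, Jensen's inequality gives $\frac1k\mathbb E\sum_j\pi_{jic}\lambda_j^{2-p}\le\rho_{ic}\tau_{ic}^{2-p}$. By Cauchy–Schwarz, for each $i$,
$$\frac1k\mathbb E\sum_{j,c}\pi_{jic}\mu_j^{1/2}\lambda_j^{1-p/2}\le\Big(\frac{\mathbb EM_{ii}}k\Big)^{1/2}\Big(\sum_c\rho_{ic}\tau_{ic}^{2-p}\Big)^{1/2}\le h_i.$$
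Sum over $i$ and use (5). ∎

The next lemma is needed only for Theorem 3. It is a known dual Doob inequality (Junge and Xu, 2003; Sukochev and Zhou, 2025), and we include a short proof of the version we use.

**Lemma 4.** For adapted integrable $Y_t\succeq0$ and $a\in[\frac12,1)$,
$$\mathbb E\operatorname{tr}\Big(\sum_{t\le k}Y_t\Big)^a\le\tfrac32\,\mathbb E\operatorname{tr}\Big(\sum_{t\le k}\mathbb E[Y_t\mid\mathcal F_{t-1}]\Big)^a.$$

**Proof.** Let $P_t=\delta I+\sum_{s\le t}\mathbb E[Y_s\mid\mathcal F_{s-1}]$. Concavity gives the tangent inequality $\operatorname{tr}Y^a\le\operatorname{tr}P^a+a\operatorname{tr}(P^{a-1}(Y-P))$. Take $P=P_k$ and use $P_k^{a-1}\preceq P_t^{a-1}$ to obtain
$$\operatorname{tr}\Big(\sum_tY_t\Big)^a\le(1-a)\operatorname{tr}P_k^a+\sum_ta\operatorname{tr}(P_t^{a-1}Y_t).$$
Since $P_t$ is predictable, $Y_t$ may be replaced by $P_t-P_{t-1}$ in expectation. The tangent inequality bounds the resulting summand by $\operatorname{tr}P_t^a-\operatorname{tr}P_{t-1}^a$. The total is at most $(2-a)\mathbb E\operatorname{tr}P_k^a$. Let $\delta\downarrow0$. ∎

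### A.3 Proof of Theorem 1

The first step is the momentum decomposition of Cutkosky and Mehta (2020), in the form used by Yu et al. (2026). We allow $L_1\ge0$ with $\eta L_1\le1$ so that it can be reused. Write
$$\nabla_t=\nabla f(X_t),\qquad Z_t=\nabla_{t-1}-\nabla_t,\qquad E_t=(1-\beta)B_t-\nabla_t,\qquad\Gamma=\frac1T\sum_t\mathbb E\|\nabla_t\|_*.$$
The steps are bounded, so $\Gamma$ is finite. Since $\langle\nabla_t,\operatorname{msign}(B_t)\rangle\ge\|\nabla_t\|_*-2\|E_t\|_*$, smoothness gives
$$f(X_{t+1})\le f(X_t)-\eta\|\nabla_t\|_*+2\eta\|E_t\|_*+\tfrac{\eta^2}2(L+L_1\|\nabla_t\|_*).$$
Unrolling the momentum gives
$$E_t=-\beta^t\nabla_1+\frac1k\sum_{s=1}^t\beta^{t-s}N_s+\sum_{s=2}^t\beta^{t-s+1}Z_s.$$
Let $\mathtt B_t$ be the expected nuclear norm of the middle term. Using $\|Z_s\|_*\le\eta(L+L_1\|\nabla_s\|_*)$ and $\sum_{j\ge1}\beta^j=k-1$, we obtain
$$\Gamma\le\frac\Delta{\eta T}+2k\eta(L+L_1\Gamma)+\frac{2\min\{k,T\}}T\|\nabla_1\|_*+\frac2T\sum_t\mathtt B_t.\tag{6}$$

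**Cumulative noise.** Split $[t]$ into the windows $\mathcal W_j=\{s\in[t]:\lfloor(t-s)/k\rfloor=j\}$. Each has at most $k$ elements, and $\beta^{t-s}\le e^{-j}$ on $\mathcal W_j$. Lemma 2 gives
$$\mathtt B_t\le\frac2k\sum_{j\ge0}e^{-j}\,\mathbb E\operatorname{tr}\Big(\sum_{s\in\mathcal W_j}|N_s|^2\Big)^{1/2}.\tag{7}$$

Now let $L_1=\sigma_1=0$. Apply Lemma 3 to each window, padding with zeros if necessary. Since $\sum_je^{-j}\le1.6$, we get $\mathtt B_t\le3.2\,\mathcal R_k(V)$.

A step of length $\|\nabla_1\|_*/L$ along $-\operatorname{msign}(\nabla_1)$ shows that $\|\nabla_1\|_*\le\sqrt{2\Delta L}$. Also $\min\{k,T\}\le\sqrt{kT}$. With the stated $\eta$, (6) gives $\Gamma\le4\sqrt{2k\Delta L/T}+6.4\,\mathcal R_k(V)$. ∎

### A.4 Proof of Theorem 3

Apply (2), Lemma 4 with $a=1/p$, Assumption 4 and (F2), in that order:
$$\mathbb E\operatorname{tr}\Big(\sum_{\mathcal W_j}|N_s|^2\Big)^{1/2}\le\tfrac32k^{\gamma+1/p}\Big[\operatorname{tr}V+\sigma_1\mathbb E\operatorname{tr}\Big(\frac1k\sum_{\mathcal W_j}|\nabla_s|^p\Big)^{1/p}\Big].$$
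By operator concavity of $X^{p/2}$, the last trace is at most $k^{-1/2}\big\|[\nabla_s]_{s\in\mathcal W_j}\big\|_*$, where the brackets denote horizontal concatenation.

Write $\nabla_s=\nabla_t+\sum_{s<r\le t}Z_r$. Concatenating at most $k$ copies of a matrix multiplies its nuclear norm by at most $\sqrt k$. The trace is therefore at most
$$\|\nabla_t\|_*+\sum_{2\le r\le t:\ \lfloor(t-r)/k\rfloor\le j}\|Z_r\|_*.$$
Insert this into (7) and sum over $t$. Each $Z_r$ receives total weight at most $\sum_{t\ge r}1.6\,e^{-\lfloor(t-r)/k\rfloor}\le2.56k$. Hence
$$\frac2T\sum_t\mathtt B_t\le6k^{-(p-1)/2}\Big[1.6\operatorname{tr}V+1.6\,\sigma_1\Gamma+2.56\,\sigma_1k\eta(L+L_1\Gamma)\Big].$$
The conditions on $k$ and $\eta$ now turn (6) into
$$\Gamma\le\frac\Delta{\eta T}+2.4\,k\eta L+\frac{2k\|\nabla_1\|_*}T+9.6\,k^{-(p-1)/2}\operatorname{tr}V+0.48\,\Gamma.$$
Rearranging proves the theorem. ∎

## Appendix B: Analysis of the Lower Bound

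### B.1 From Plans to Noise

A *$k$-mask of size $g$* consists of numbers $g_i\ge0$ with $\sum_ig_i=g$ and jointly distributed random vectors $a_1,\dots,a_m\in\mathbb R^m$ with three properties.

- **(M1)** $\mathbb Ea_i=g_ie_i$ and $\Pr(a_i\ne0)\le1/k$.
- **(M2)** The vectors $b_i=a_i-g_ie_i$ are almost surely mutually orthogonal.
- **(M3)** $\mathbb E\sum_i\|b_i\|_2^{p-2}b_ib_i^\top\preceq V^p$, where zero vectors contribute zero.

Multiplying a mask by a number in $[0,1]$ gives another mask.

**Lemma 5.** There is a $k$-mask of size at least $\mathcal R_k(V)/12$.

**Proof.** Put $D=k^{-1/q}\operatorname{tr}V$. We construct one mask of size $D/2$ and another of size at least $(\mathcal R_k(V)-2D)/8$. The larger of these numbers is at least $\mathcal R_k(V)/12$.

*A mask without carriers.* Take $g_i=k^{-1/q}v_i/2$ and $a_i=kg_i\xi_ie_i$, with $\xi_i\sim\mathrm{Bernoulli}(1/k)$. Properties (M1) and (M2) are immediate. Property (M3) follows from $\mathbb E|k\xi_i-1|^p\le2k^{p-1}$.

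*Discarding rows with large means.* For the second mask, fix an optimal plan. If $h_i>v_i$, then the first inequality in (4) forces $p<2$ and gives
$$h_i\le k^{-(p-1)/(2-p)}z_i\le k^{-1/q}z_i.$$
By (3), these rows contribute at most $D$ in total. Let $I_0=\{i:0<h_i\le v_i\}$. For $i\in I_0$, define
$$\omega_i=\sum_c\rho_{ic}\tau_{ic}^{2-p},\qquad\alpha_{ic}=v_i^{p/2}\omega_i^{-1/2}\tau_{ic}^{2-p},$$
so that $\sum_c\rho_{ic}\alpha_{ic}=h_i$.

*Separating carriers from the rows they carry.* By (1),
$$\rho_{ii}\alpha_{ii}\le v_i^{p/2}(\rho_{ii}\tau_{ii}^{2-p})^{1/2}\le k^{-1/q}v_i.$$
Thus the pairs with $i\in I_0$ and $c\ne i$ contribute at least $\mathcal R_k(V)-2D$. For a uniformly random subset $I\subseteq I_0$, each such pair has $i\in I$ and $c\notin I$ with probability at least $1/4$. Hence some $I$ satisfies
$$\sum_{i\in I}\bar h_i\ge\frac{\mathcal R_k(V)-2D}4,\qquad\text{where }\bar h_i:=\sum_{c\notin I}\rho_{ic}\alpha_{ic}\le v_i.$$

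*A mask with carriers.* By (F4), there is a random partial matching between $I$ and its complement that contains $(i,c)$ with probability $\rho_{ic}$. Take independent random signs $\varsigma_i$. If $i\in I$ is matched to $c$, set
$$a_i=\tfrac12(\alpha_{ic}e_i+\varsigma_i\tau_{ic}e_c).$$
Set every other $a_i$ to zero. Then (M1) holds with $g_i=\bar h_i/2$ on $I$ and $g_i=0$ elsewhere. The $b_i$ have disjoint supports, which gives (M2).

The random signs make the expectation in (M3) diagonal. Its entry at $c\notin I$ is at most $2^{-p}\sum_i\rho_{ic}\tau_{ic}^p\le v_c^p$. For the entry at $i\in I$, there are two cases.

- If $i$ is unmatched, or is matched with $\alpha_{ic}\le\bar h_i$, its contribution is at most $2^{-p}\bar h_i^p\le2^{-p}v_i^p$.
- Otherwise its contribution is
$$2^{-p}(\alpha_{ic}-\bar h_i)^2\big((\alpha_{ic}-\bar h_i)^2+\tau_{ic}^2\big)^{p/2-1}\le2^{-p}\alpha_{ic}^2\tau_{ic}^{p-2}=2^{-p}v_i^p\,\frac{\tau_{ic}^{2-p}}{\omega_i}.$$

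Each case adds at most $2^{-p}v_i^p$ to the expectation. This proves (M3). ∎

### B.2 The Chain Function

Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$, and define on $\mathbb R^K$
$$H(y)=-\Phi(y_1)+\sum_{r=2}^K\big[\Psi(-y_{r-1})\Phi(-y_r)-\Psi(y_{r-1})\Phi(y_r)\big].$$
We use the following published properties (Carmon et al., 2020, Lemmas 2–3; Arjevani et al., 2023, Lemma 2):

- $H(0)-\inf H\le12K$.
- $\nabla H$ is $152$-Lipschitz, and $\|\nabla H\|_\infty\le23$.
- If $|y_K|<1$, then some $r$ has $|y_r|<1$ and $|\partial_rH(y)|>1$.

We also use the compression from those papers. Set $R=230\sqrt K$, $\omega(x)=\sqrt{1+\|x\|_2^2/R^2}$ and $\chi(x)=x/\omega(x)$. The Jacobian $J=(I-\chi\chi^\top/R^2)/\omega$ has norm at most $1/\omega$ and is $3/R$-Lipschitz. For $U=[u_1,\dots,u_K]\in\mathbb R^{d\times K}$, put $y=U^\top\chi(x)$ and
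$$F_U(x)=H(y)+\frac{\|x\|_2^2}{10},\qquad\zeta_U(x)=\frac1{33}J(x)\sum_{r\in\{j,j+1\}\cap[K]}u_r\,\partial_rH(y).$$
Here $j=j_U(x)$ is the largest index with $|y_j|>1/2$, or zero if there is none. Let $U^{(s)}$ be $U$ with all columns after the $s$th set to zero.

**Lemma 6.** Suppose $U$ has orthonormal columns.

1. $F_U(0)-\inf F_U\le12K$, the gradient $\nabla F_U$ is $153$-Lipschitz, and $\|\zeta_U\|_2\le1$.
2. If $j_U(x)<K$, then $\|\nabla F_U(x)\|_2\ge1/2$.
3. Replacing $U$ by $U^{(s)}$ leaves $\nabla F_U(x)-33\zeta_U(x)$ unchanged when $s\ge j_U(x)$. It also leaves $\zeta_U(x)$ unchanged when $s\ge j_U(x)+1$.

**Proof.** We have $\nabla F_U=JU\nabla H(y)+x/5$ and $\|\nabla H\|_2\le R/10$. Part 1 follows from $F_U\ge\inf H$, from $152+\frac3{10}+\frac15\le153$, and from $23\sqrt2\le33$.

For part 2, suppose first that $\|x\|_2>R/2$. Then $\|\nabla F_U\|_2\ge\frac R{10}(1-2/\sqrt5)>1/2$. Otherwise $\omega\le\sqrt5/2$. Choose $r$ with $|y_r|<1<|\partial_rH|$. Then
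$$|\langle u_r,\nabla F_U\rangle|=\Big|\frac{\partial_rH-y_r\langle y,\nabla H\rangle/R^2}\omega+\frac{\omega y_r}5\Big|\ge\frac2{\sqrt5}\cdot\frac{19}{20}-\frac{\sqrt5}{10}>\frac12.$$

For part 3, truncation at $s\ge j$ preserves $j$. The derivative $\partial_rH$ involves only $y_{r-1},y_r,y_{r+1}$. Since $\Psi$ and $\Psi'$ vanish on $(-\infty,1/2]$, we have $\partial_rH=0$ for $r>j+1$, and $\partial_{j+1}H$ does not involve $y_{j+2}$. Thus
$$\nabla F_U-33\zeta_U=J\sum_{r<j}u_r\partial_rH+x/5$$
uses only the first $j$ columns, and $\zeta_U$ uses only the first $j+1$. ∎

### B.3 Proof of Theorem 2

**Parameters.** Let $k^*$ be the least integer with $\sqrt{k^*\Delta L/T}\ge\mathcal R_{k^*}(V)$, and let $k=\max\{1,k^*-1\}$. Then
$$\mathcal E_T(V)\le2\sqrt{k^*\Delta L/T}\le2\sqrt2\sqrt{k\Delta L/T}.\tag{8}$$
Set $g=\frac1{12}\min\{\sqrt{\Delta L},\sqrt{k\Delta L/T}\}$. A $k$-mask of size $g$ exists. If $k^*>1$, then $\mathcal R_k(V)>12g$, and we scale down the mask of Lemma 5. If $k^*=1$, we take the deterministic mask with $a_1=ge_1$ and all other $a_i=0$. Put
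$$K=\lceil4T/k\rceil,\qquad\ell=5g/L,\qquad d=K+\big\lceil8R^2\log(8K(T+1))\big\rceil.$$
We have $K\le4T$, and (8) gives $K\le1+32\Delta L/\mathcal E_T(V)^2$. Hence $md\le n$ for a suitable universal $C$.

**Objective.** Take $X_1=0$. Split the first $md$ columns of $X$ into $m$ blocks of width $d$, and let $x_i\in\mathbb R^d$ be row $i$ of block $i$. Draw independent, uniformly random $U_1,\dots,U_m\in\mathbb R^{d\times K}$ with orthonormal columns. Define
$$f(X)=\frac\ell{33}\sum_ig_iF_{U_i}(x_i/\ell).$$
The rows of $\nabla f$ have disjoint supports, so
$$\|\nabla f(X)\|_*=\frac1{33}\sum_ig_i\|\nabla F_{U_i}(x_i/\ell)\|_2.\tag{9}$$
The same identity holds for differences of gradients. Since $\|x_i-x_i'\|_2\le\|X-X'\|_{\rm op}$, the smoothness constant is at most $153g/(33\ell)\le L$. Since $K\le5\max\{1,T/k\}$, the initial gap is at most $12K\ell g/33\le2Kg^2/L\le\Delta$.

**Oracle.** At each query, draw a fresh copy of the mask and add $b_i\,\zeta_{U_i}(x_i/\ell)^\top$ to column block $i$ of the gradient. This is unbiased by (M1). By (M2),
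$$|N|^p=\sum_i\|\zeta_{U_i}\|_2^p\,\|b_i\|_2^{p-2}b_ib_i^\top.$$
Since $\|\zeta_{U_i}\|_2\le1$, Assumption 4 follows from (M3). Block $i$ of the response is
$$\frac{g_i}{33}\,e_i\big(\nabla F_{U_i}-33\zeta_{U_i}\big)^\top+a_i\zeta_{U_i}^\top.\tag{10}$$

**Progress.** Fix $i$ and regard the output as query $T+1$. Let $s_t$ count the nonzero draws of $a_i$ in the first $t$ rounds. Consider an auxiliary run with the same randomness, in which the response at round $t$ is computed with $U_i^{(s_t)}$ in place of $U_i$.

Condition on the algorithm's seed, all mask draws, and all $U_{i'}$ with $i'\ne i$. The $t$th auxiliary query then depends only on the first $s_{t-1}$ columns of $U_i$. Given those columns, each later column $u$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. Since $\|\chi\|_2\le R$, the spherical cap bound gives
$$\Pr\big(|\langle u,\chi(x_i/\ell)\rangle|>1/2\big)\le2e^{-(d-K)/(8R^2)}\le\frac1{4K(T+1)}.$$
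By a union bound, with probability at least $3/4$ every auxiliary query $t\le T+1$ satisfies $j_{U_i}(x_i/\ell)\le s_{t-1}$.

On this event, (10) and Lemma 6(3) show that every auxiliary response equals the true response at the same point. Indeed, either $a_i=0$, or $s_t=s_{t-1}+1$. By induction the two runs coincide.

Markov's inequality gives $\Pr(s_T\ge K)\le T/(kK)\le1/4$. So with probability at least $1/2$, the true output has $j_{U_i}<K$. Lemma 6(2) and (9) now give
$$\mathbb E\|\nabla f(\widehat X)\|_*\ge\frac g{132}\ge\frac1{4500}\min\{\sqrt{\Delta L},\mathcal E_T(V)\},$$
where the last step uses (8). This expectation includes the $U_i$, so the bound also holds for some fixed choice of them. ∎

### B.4 Proof of Corollary 1

Let $k_\epsilon(V)=\min\{k:\mathcal R_k(V)\le\epsilon\}$ and $\epsilon'=4500\epsilon$. If $T<k_{\epsilon'}(V)\Delta L/\epsilon'^2$, then every term in the minimum defining $\mathcal E_T(V)$ exceeds $\epsilon'$. Theorem 2 then rules out accuracy $\epsilon$. Combining this with Theorem 1, applied with a uniformly random iterate as output, gives
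$$k_{\epsilon'}(V)\frac{\Delta L}{\epsilon'^2}\le T_\epsilon(V)\le\Big\lceil144\,k_{\epsilon/14}(V)\frac{\Delta L}{\epsilon^2}\Big\rceil.$$

By Lemma 1(2) and monotonicity in $k$, we have $k_\delta(V)=\lceil(\kappa_p(V)/\delta)^q\rceil$ whenever $\delta<m^{-1/q}\kappa_p(V)$. This proves part 1.

By parts 1 and 3 of Lemma 1, $\sup_{\operatorname{tr}V\le\sigma}\mathcal R_k(V)$ is within a factor of two of $\sigma\min\{k^{-(p-1)/2},m^\gamma k^{-1/q}\}$. Solving for $k$ and using $\gamma q=1-p/2$ proves part 2. ∎
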